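# More Upstream Draws Can Hurt: Sharp Rates for the Marginals of Neural Variational Cut Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A cut-Bayes analysis passes uncertainty about an upstream parameter $\eta\in[0,1]^d$ to a downstream parameter $\theta$, and usually reports the marginal law of $\theta$. The NeVI-Cut method of Song, Pramanik and Datta estimates this law by fitting a conditional flow with $m$ parameters to $N$ upstream draws. Its guarantee lets $N\to\infty$ and requires $m$ exponential in $d$. We determine how far this guarantee can be improved. For linear spline flows, over their class of targets with polynomial moduli, the worst-case Kolmogorov error of the marginal is
$$N^{-1/2}+\min\{N/m,\ m^{-1/(d+1)}\}^2$$
up to a factor of order $\log^2m$. When $d\ge5$, the error therefore falls and then rises as draws are added. About $m^{4/5}$ draws give error $m^{-2/5}$, with a constant free of $d$, while infinitely many give $m^{-2/(d+1)}$. We also find the optimal rate over all ways of selecting and weighting draws without reference to the downstream model. No flow class of comparable metric entropy that contains the identity escapes the curse of dimensionality at $N=\infty$. For the rational quadratic and monotonic network flows of the original analysis, we construct a Gaussian example that is accurately recovered from few draws and loses almost all upstream uncertainty with many.

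## 1 Introduction

Climate ensembles, exposure–risk curves and classifier error rates are often published as posterior draws, which other analysts feed into their own models. Cutting feedback (Liu, Bayarri and Berger, 2009; M. Plummer, 2015) carries the uncertainty in such an upstream quantity $\eta$ into inference on a downstream parameter $\theta$, while leaving the law of $\eta$ unchanged. What is reported is usually the marginal cut posterior of $\theta$.

The standard computation runs one Markov chain for each upstream draw. Cheaper methods share work among the draws, by emulation (Hutchings et al., 2024) or by variational inference (Carmona and Nicholls, 2022; Yu, Nott and Smith, 2023). Song, Pramanik and Datta (2025), henceforth SPD, proposed NeVI-Cut, which fits one conditional flow with $m$ parameters to $N$ draws. They prove that the joint Kullback–Leibler divergence (KLD) is at most $\varepsilon$ as $N\to\infty$, using a parameter budget of order at least $\varepsilon^{-(d+1)}$, where $d=\dim\eta$. Through Pinsker's inequality, this guarantees at best the rate $m^{-1/(2d+2)}$ for the marginal.

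Related approximation theory for transport maps (Baptista et al., 2025; Geshkovski and Ruiz-Balet, 2026) does not address the role of $N$. Work on amortized inference identifies limited capacity and a finite training set as separate sources of error (Cremer, Li and Duvenaud, 2018; Zhang, Hayes and Barber, 2022), which suggests that $N=\infty$ is the ideal. Two questions remain.

- SPD report accurate marginals with $d$ between 13 and 56, where their budget is astronomically large. Is the exponential dependence on $d$ necessary for the marginal?
- Their analysis treats the fit to $N$ draws as an approximation to the fit to the exact upstream posterior. Is the latter actually better?

We answer both questions with matching upper and lower bounds. The exponential dependence is necessary in the limit that SPD analyze, and it disappears when fewer draws are used. For linear spline flows, the rates are as follows, up to logarithms.

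| Use of the upstream posterior | Worst-case error of the marginal |
|---|---|
| Infinitely many draws | $m^{-2/(d+1)}$ |
| Best number of independent draws | $m^{-2/(\min(d,4)+1)}$ |
| Best selection and weighting of draws, $d\ge2$ | $m^{-(2d+4)/(5d+2)}$ |

The lower bounds are not limits on what the flow class can represent, since the marginal is a univariate law and is easy to approximate. They show that the variational objective selects a member of the class with the wrong marginal. Our second contribution is to show that this failure occurs for general flow classes, including both classes analyzed by SPD.

Section 2 reviews the setting, and Section 3 specifies the flows and the uses of draws that we compare. Section 4 contains the rates, Section 5 gives two examples, and Section 6 discusses limitations. All proofs are in the Supplement.

## 2 Background

### 2.1 Marginal Cut Posteriors

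The data are fixed throughout. Let $\pi$ be the upstream posterior on $[0,1]^d$, and let $p_\eta$ be the downstream posterior density of $\theta\in\mathbb R$ given $\eta$. For a conditional law $q$ and a probability measure $\nu$, write $\nu q=\int q_\eta\,\nu(d\eta)$. The marginal cut posterior is $\pi p$.

We write $q(h)$ for the mean of $h$ under $q$. The standard normal density is $\phi$, and $\Phi$ denotes both its distribution function and its measure. TV is total variation distance. KS is the Kolmogorov distance between distribution functions, which is within a factor of two of the largest error in the probability of an interval.

### 2.2 Variational Cut Posteriors

Given a class of conditional densities and a measure $\nu$, let $\hat q$ minimize
$$R_\nu(q)=\int \mathrm{KL}(q_\eta\,\|\,p_\eta)\,\nu(d\eta).$$
The estimate of the marginal is $\nu\hat q$. Sample-based NeVI-Cut takes $\nu=\pi_N$, the empirical measure of $N$ draws, and $\pi_N\hat q$ is the marginal of the output of SPD's Algorithm 1. Integral-based NeVI-Cut takes $\nu=\pi_\infty:=\pi$. We take the draws to be independent unless stated otherwise.

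### 2.3 Conditional Flows

A conditional flow takes $q_\eta$ to be the law of $T(\eta,Z)$, where $Z\sim N(0,1)$ and a neural network, the conditioner, determines the increasing map $T(\eta,\cdot)$.

A *conditioner of size $m$* is a ReLU network with at most $L$ affine layers, at most $m$ outputs, and at most $m$ nonzero weights and biases, each bounded by $m^b$ in absolute value. The positions of the nonzero weights are free.

SPD analyze rational quadratic neural spline flows (RQ-NSF; Durkan et al., 2019) and unconstrained monotonic neural networks (UMNN; Wehenkel and Louppe, 2019). We use their clipped versions. In both, one network output gives the median $T(\eta,0)$, clipped to $[-M^*,M^*]$. In RQ-NSF, further outputs give $\log\partial_zT$ at fixed knots in $z$. In UMNN, a second network with input $(\eta,z)$ gives $\log\partial_zT$. Clipping ensures $|\log\partial_zT|\le A^*+B^*|z|$.

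## 3 Linear Spline Flows and Designs

Our matching bounds concern the piecewise linear flows of Müller et al. (2019), transferred to the real line by $\Phi$. Partition $\mathbb R$ into at most $m/2$ intervals $B_j$, called bins. Let $\mathcal S_m$ consist of the densities
$$q_\eta(\theta)=\frac{w_je^{\psi_j(\eta)}}{\sum_l w_le^{\psi_l(\eta)}}\,\frac{\phi(\theta)}{\Phi(B_j)},\qquad\theta\in B_j,$$
where $\psi$ is a conditioner of size $m$ and $w$ is any probability vector. Thus $\log w$ is an unconstrained output bias, with the value $-\infty$ allowed. The class is closed under the tilt $q_\eta\mapsto q_\eta e^{h}/q_\eta(e^h)$ whenever $h$ is constant on each bin, because this changes only $w$.

A *design* assigns to each $\pi$ a random probability measure $\nu$ on $[0,1]^d$, without reference to $p$. Examples are $\pi_N$, thinned Markov chains, weighted cluster centres and quadrature rules.

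The *stratified design* splits $[0,1]^d$ into $n=J^d$ congruent cubes $Q_i$. It takes $n_i=\lceil n\pi(Q_i)\rceil$ independent draws from $\pi(\cdot\mid Q_i)$ and gives each the weight $\pi(Q_i)/n_i$. It uses at most $2n$ draws.

## 4 Theory

### 4.1 A Linear Bound on the Marginal Error

Pinsker's inequality bounds the marginal error by $\sqrt{R_\nu/2}$. At a variational solution, the square root can be removed.

**Theorem 1 (Marginal error at a stationary point).** *Let $\theta$ take values in any measurable space, let $R_\nu(q)<\infty$, and let $0\le h(\theta)\le1$. Put $q^\lambda_\eta\propto q_\eta e^{\lambda h}$. Then $\dot R=\frac{d}{d\lambda}R_\nu(q^\lambda)|_{\lambda=0}$ exists, and*
$$|\nu p(h)-\nu q(h)+\dot R|\le R_\nu(q).$$
*In particular, a minimizer over a class closed under all such tilts satisfies $\mathrm{TV}(\nu\hat q,\nu p)\le R_\nu(\hat q)$. The constant one is optimal.*

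The expansion behind this result is Lemma 2 of S. Plummer (2026), who deduces second-order bias for functionals in the variational tangent space under an exponential moment condition. Katsevich and Rigollet (2024) exploit stationarity in a related way for Gaussian approximations. Theorem 1 is a conditional version in which the remainder is bounded by the objective itself, with no moment condition.

### 4.2 Sharp Rates for Linear Spline Flows

We use the target class of SPD's Assumption 1, with conditions on its indices.

**Assumption 1 (Target class).** The class $\mathcal P$ consists of all positive continuous conditional densities with the following properties, for every $M>0$.

1. *Regularity in $\theta$:* $\log p_\eta$ is $L_S(M)$-Lipschitz on $[-M,M]$.
2. *Regularity in $\eta$:* for $|\theta|\le M$, both $\log p_\eta(\theta)$ and the distribution function $F_\eta(\theta)$ are $L_{CP}(M)$-Lipschitz in $\eta$ for the $\ell_1$ norm.
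3. *Quantile growth:* $T_p(\eta,z)=F_\eta^{-1}(\Phi(z))$ satisfies $|\log\partial_zT_p|\le A_0+B_0|z|$.
4. *Tails:* $p_\eta(\theta)\ge c_0e^{-\alpha\theta^2}$.

The moduli $L_S,L_{CP}$ are at most $L_0(1+M)^\kappa$. Moreover, $L_S(M)\ge1+M$, $L_{CP}(M)\ge1$, $A_0>0$, $B_0\ge0$, $\alpha\ge1/2$ and $0<c_0<(2\pi)^{-1/2}$.

All the moduli tabulated by SPD have polynomial growth. The remaining conditions leave room to perturb $N(0,1)$ within the class.

Fix $L\ge\lceil\log_2d\rceil+5$ and $b\ge\kappa+4$. For a design $\nu$, define
$$\mathcal E(m,\nu)=\inf_{\text{bins}}\ \sup_{p\in\mathcal P,\ \pi}\ \mathbb E\,\mathrm{KS}(\nu\hat q,\pi p),\qquad \hat q\in\arg\min_{\mathcal S_m}R_\nu .$$
Minimizers exist, and our bounds hold for every measurable choice among them. Unless stated otherwise, the positive constants $c,C,m_0$ depend only on $d,L,b$ and the indices of $\mathcal P$.

**Theorem 2 (Sharp rate in network size and number of draws).** *Let*
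$$\rho(m,N)=N^{-1/2}+\min\{N/m,\ m^{-1/(d+1)}\}^2 .$$
*For all $m\ge m_0$ and $1\le N\le\infty$,*
$$c\,\rho(m\log m,N)\le\mathcal E(m,\pi_N)\le C\rho(m,N).$$
*In addition, for all $m\ge2d$,*
$$\mathcal E(m,\pi_N)\le C'\{N^{-1/2}+(N/m)^2\},$$
*where $C'$ depends only on the indices of $\mathcal P$, and not on $d$.*

For $d\le4$, infinitely many draws are optimal among the designs $\pi_N$, up to logarithms. For $d\ge5$ there are three regimes. The error falls like $N^{-1/2}$ until $N\approx m^{4/5}$, rises like $(N/m)^2$ until $N\approx m^{d/(d+1)}$, and then stays at $m^{-2/(d+1)}$. Since the upper bound is uniform over $\mathcal P$, for each large $m$ there is a single target on which $N=\infty$ is polynomially worse than $N\approx m^{4/5}$.

In terms of accuracy, error $\varepsilon$ requires about $\varepsilon^{-(d+1)/2}$ parameters at $N=\infty$. With $N\asymp\varepsilon^{-2}$, it suffices to have $2d+O(\varepsilon^{-5/2})$ parameters. The upper bounds also hold for a stationary reversible chain with spectral gap $g$, with $(gN)^{-1/2}$ in place of $N^{-1/2}$, since independence enters only through a variance bound.

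The cause of the rise is as follows. When a conditioner cannot distinguish several values of $\eta$, the objective selects the normalized geometric mean of their conditionals, as noted by Bayer et al. (2021) for partially conditioned encoders. The cut posterior requires the arithmetic mean. With few draws, the network fits each conditional separately and the averaging over draws is done correctly afterwards. The proof shows that, with many draws, the fit is forced towards the geometric mean even though the network sees all of $\eta$. Underfitted flows trained on samples tend to err in the opposite direction, by inflating conditional variances (Sharma et al., 2026).

We next allow arbitrary selection and weighting of the draws.

**Theorem 3 (Optimal design).** *Let $\beta_1=1$ and $\beta_d=(2d+4)/(5d+2)$ for $d\ge2$. For $m\ge m_0$,*
$$c\,(m\log m)^{-\beta_d}\le\inf_{\text{designs }\nu}\mathcal E(m,\nu)\le Cm^{-\beta_d}.$$
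*The upper bound is attained by $\nu=\pi$ when $d\le2$, and by the stratified design with $J=\lfloor m^{4/(5d+2)}\rfloor$ when $d\ge2$.*

Thus training on the exact upstream posterior attains the optimal exponent exactly when $d\le2$. Since $\beta_d\to2/5$, plain subsampling is nearly optimal in high dimension.

Hutchings et al. (2024) give numerical evidence that designed draws improve nested sampling. The quadrature part of our proof follows Bakhvalov (1959). The threshold $d=4$ in Theorem 2 parallels the comparison between quantization and Monte Carlo integration (Pagès, 1998).

### 4.3 A Lower Bound for General Flow Classes

Let $\mathrm{BL}(q,q')$ be the supremum of $|q(h)-q'(h)|$ over 1-Lipschitz functions with $|h|\le1$.

**Assumption 2 (Flow class of capacity $V\ge2$).** The class $\mathcal F$ of conditional densities satisfies the following.

1. *Identity:* it contains $q_\eta\equiv\phi$.
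2. *Entropy:* for each $0<\varepsilon\le1/2$, it has an $\varepsilon$-net of size at most $(V/\varepsilon)^V$ in the metric $\sup_\eta\mathrm{BL}(q_\eta,q'_\eta)$.

**Lemma 1.** *For $m\ge\max(d,2)$, the class $\mathcal S_m$ and the RQ-NSF and UMNN classes with conditioners of size $m$ satisfy Assumption 2 with $V=C_0bLm$. The constant $C_0$ depends only on the clipping constants.*

**Theorem 4 (Integral-based fit with any flow).** *Let $d\ge2$, let $\pi$ be uniform, and let $\mathcal F$ satisfy Assumption 2 with $V$ sufficiently large. There is $p\in\mathcal P$ such that every $q\in\mathcal F$ with $R_\pi(q)\le R_\pi(\phi)$ satisfies*
$$\mathrm{KS}(\pi q,\pi p)\ge c\,(V\log V)^{-2/(d-1)}.$$

The conclusion covers every minimizer, and every iterate of a descent method started at the identity flow. At $N=\infty$, a change of architecture within Assumption 2 can therefore gain at most two dimensions over the rate in Theorem 2.

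## 5 Examples

**Loss of almost all upstream uncertainty.** In high dimension, the error can be nearly maximal even when every conditional is Gaussian with unit variance.

**Theorem 5 (Few draws succeed and many draws fail).** *For $\tau>0$ and $0<\varepsilon<1$, there is $C=C(\tau,\varepsilon)$ with the following property. Let $\mathcal F$ satisfy Assumption 2 with $2^d\ge CV\log V$, and let $\pi$ be uniform on $\{0,1\}^d$. There is a multilinear $f:[0,1]^d\to[-\tau,\tau]$ such that, for $p_\eta=N(f(\eta),1)$,*
$$\pi p=\tfrac12N(-\tau,1)+\tfrac12N(\tau,1),$$
*and the following hold for every minimizer $\hat q$ of $R_{\pi_N}$ over $\mathcal F$.*

*(a) If $CV\log V\le N\le\infty$, then $\mathbb E\,\mathrm{TV}(\pi_N\hat q,N(0,1))\le\varepsilon$.*

*(b) If $\mathcal F$ is the RQ-NSF or UMNN class with $M^*\ge\tau$ and conditioners of size $m\ge\max(d+3N,4\tau)$, then $\mathbb E\,\mathrm{TV}(\pi_N\hat q,\pi p)\le1/(2\sqrt N)$.*

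These targets satisfy Assumption 1 with indices depending only on $\tau$. For $\tau=5$, the fit in (a) assigns probability about $0.95$ to $[-1.96,1.96]$, whose true cut-posterior probability is below $0.002$.

For SPD's flows, the change from success to failure occurs between $N\asymp m$ and $N\asymp Lm\log(Lm)$. On such targets, the sample-based fit needs $d+O(\varepsilon^{-2})$ parameters for accuracy $\varepsilon$. At depth polynomial in $d$, the integral-based fit needs $2^d/\mathrm{poly}(d)$ parameters in the worst case.

**An explicit target.** The function in Theorem 5 is chosen at random. For narrow conditioners a quadratic suffices, if we allow a Gaussian upstream posterior.

**Proposition 1.** *Let $\pi=N(0,I_d)$ and $p_\eta=N(f(\eta),1)$, where $f(\eta)=\tau(\|\eta\|_2^2-d)/\sqrt{2d}$. Suppose that $q_\eta$ depends on $\eta$ through at most $r$ linear functionals and that $R_\pi(q)\le R_\pi(\phi)$. Then*
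$$\mathrm{KL}(\pi q\,\|\,N(0,1))\le2\tau^2r/d .$$

Here $\pi p$ tends to $N(0,1+\tau^2)$ as $d\to\infty$. A flow whose layers reading $\eta$ have total width $o(d)$ therefore loses the upstream uncertainty at any depth. In contrast, one linear functional separates any finite set of distinct draws. A location flow with unrestricted weights and $d+3N$ parameters then fits all $N$ conditionals exactly.

## 6 Discussion

The number of upstream draws is a tuning parameter of NeVI-Cut and should be matched to the size of the network. Taking $N\to\infty$ at fixed $m$ is best for the joint KLD, so our results are consistent with SPD's theorems. For the marginal, that limit introduces a curse of dimensionality which the algorithm does not otherwise have. The benefit of few draws depends on using the same draws for training and output, as SPD's algorithm does.

Our matching bounds concern exact minimizers, scalar $\theta$ and linear spline flows, and they leave a logarithmic gap. These flows are only piecewise smooth, so they lie outside SPD's Assumption 2. For RQ-NSF and UMNN, we prove the lower bound of Theorem 4 and the separation of Theorem 5, but not a matching rate. All rates are worst-case statements. On a target that the network represents well, additional draws need not do any harm.

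---

# Supplement

## S1 Proofs of the General Results

**Proof of Theorem 1.** Put $\ell=\log(q_\eta/p_\eta)$. Since $q_\eta(\ell_-)\le1$, we have $q_\eta(|\ell|)\le\mathrm{KL}(q_\eta\|p_\eta)+2$. The derivative of $\mathrm{KL}(q^\lambda_\eta\|p_\eta)$ is $\mathrm{Cov}_{q_\eta^\lambda}(h,\ell+\lambda h)$. For $|\lambda|\le1$, it is bounded by a constant multiple of $\mathrm{KL}(q_\eta\|p_\eta)+1$. Dominated convergence gives $\dot R=\int\mathrm{Cov}_{q_\eta}(h,\ell)\,d\nu$.

The function $q_\eta\ell-q_\eta+p_\eta$ is nonnegative and integrates to $\mathrm{KL}(q_\eta\|p_\eta)$. Also,
$$\int\{h-q_\eta(h)\}(q_\eta\ell-q_\eta+p_\eta)=\mathrm{Cov}_{q_\eta}(h,\ell)+p_\eta(h)-q_\eta(h).$$
Use $|h-q_\eta(h)|\le1$ and integrate over $\nu$. At a minimizer over a class closed under the tilt, $\dot R=0$.

For optimality, let $\nu$ be uniform on two points labelled 1 and 2. Let $p_\eta$ put mass $1-a$ at $0$ and mass $a$ at the label of $\eta$. Among laws not depending on $\eta$, the minimizer is the point mass at $0$. Its marginal error is $a$ and its loss is $-\log(1-a)$. Let $a\to0$. ∎

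We shall use the following consequence. If $\hat q$ minimizes $R_\nu$ over $\mathcal S_m$ and $t$ lies in the bin $B$, then
$$|(\nu\hat q-\nu p)(-\infty,t]|\le R_\nu(\hat q)+\sup_\eta\,p_\eta(B)\min\{1,\operatorname{osc}_B\log(p_\eta/\phi)\},\tag{S1}$$
where osc denotes supremum minus infimum.

To see this, apply Theorem 1 with $h$ equal to 1 to the left of $B$, to $\Phi(B\cap(-\infty,t])/\Phi(B)$ on $B$, and to 0 elsewhere. Then $\nu\hat q(h)=\nu\hat q(-\infty,t]$. The last term of (S1) bounds $|p_\eta(h)-p_\eta(-\infty,t]|$, because two densities whose ratio is at least $e^{-x}$ are within $x$ in TV.

**Proof of Lemma 1.** The zero network gives $\phi$ in each class, with $w_j=\Phi(B_j)$ in $\mathcal S_m$.

After unused units are deleted, each hidden layer has at most $m$ units. There are thus at most $(Lm)^{Cm}$ patterns of nonzero weights. Each layer has $\ell_\infty$ operator norm at most $m^{b+1}$. By induction over layers, for a fixed pattern the outputs are bounded by $U=m^{CbL}$ and are $U$-Lipschitz in the parameters for the $\ell_\infty$ norm. For the UMNN network with input $z$, both bounds acquire a factor $1+|z|$. Here $C$ is absolute.

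For $\mathcal S_m$, write $w_j\propto e^{v_j}$ with $\max_jv_j=0$. Raising every $v_j$ below $-2U-\log(4m/\varepsilon)$ to that level changes $q_\eta$ by at most $\varepsilon/4$ in TV. Changing all logits by at most $x$ changes it by at most $2x$. Recall that $\mathrm{BL}\le2\,\mathrm{TV}$.

For SPD's RQ-NSF, on a bin with endpoint log slopes $v,v'$, the derivative is $e^{v+v'}P_1/P_2^2$. Here $P_1,P_2$ are convex combinations of $e^v,e^{v'},e^{(v+v')/2}$, with coefficients depending only on $z$. The tails are linear. Changing the outputs by at most $x$ therefore changes $\log\partial_zT$ by at most $5x$.

For both RQ-NSF and UMNN, it follows that a parameter change of $x/U$ changes $T(\eta,z)$ by at most
$$x+5x|z|(1+|z|)e^{A^*+B^*|z|}.$$
The Gaussian mean of this bound is $O(x)$.

In each case, a parameter grid with mesh a small multiple of $\varepsilon/U$ gives an $\varepsilon$-net of log size $O(bLm\log(m/\varepsilon))$. ∎

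**Lemma S1 (Envelope).** *For $p\in\mathcal P$ and every $r>0$,*
$$p_\eta(\theta)\le C_r(1+|\theta|)^{-r},\qquad |\log(p_\eta/\phi)(\theta)|\le C(1+\theta^2),$$
$$|p_\eta(\theta)-p_{\eta'}(\theta)|\le C(1+|\theta|)^{-2}\|\eta-\eta'\|_1.$$
*The constants depend only on $r$ and the indices of $\mathcal P$.*

*Proof.* By the tail bound, both half-lines at zero have mass bounded below. Hence the root of $T_p(\eta,\cdot)$ is uniformly bounded. Quantile growth then gives
$$1+|T_p(\eta,z)|\le Ce^{(B_0+1)|z|},\qquad p_\eta(T_p(\eta,z))=\frac{\phi(z)}{\partial_zT_p}\le\phi(z)e^{A_0+B_0|z|}.$$
This proves the first claim. The second follows from the first and the tail bound. The third follows from $|x-y|\le\max(x,y)|\log x-\log y|$. ∎

For $q\in\mathcal S_m$ with bin masses $x_j(\eta)$, the KLD is $\sum_jx_j\log x_j$ plus a linear function of these masses. By Lemma S1, its coefficients are bounded in $\eta$. So $R_\nu$ is continuous on a finite union of compact parameter sets, and minimizers exist.

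**Lemma S2 (Perturbations of the normal law).** *Let $\delta_0=\min\{1/3,\ A_0/4,\ -\frac12\log(c_0\sqrt{2\pi})\}$. Suppose that $|u(\eta,\theta)|\le\delta_0$ and that $u$ is 1-Lipschitz in $\theta$ and $\frac12$-Lipschitz in $\eta$. Then $p_\eta\propto\phi e^{u(\eta,\cdot)}$ belongs to $\mathcal P$.*

*Proof.* We have $|\log(p_\eta/\phi)|\le2\delta_0$, which gives the tail bound. Regularity in $\theta$ is immediate. The log normalizer is $\frac12$-Lipschitz in $\eta$, so $\log p_\eta(\theta)$ is 1-Lipschitz in $\eta$. The TV bound used for (S1) gives the same for $F_\eta(\theta)$.

For quantile growth, put $T=T_p(\eta,z)$, $x=\Phi(z)=F_\eta(T)$ and $y=\Phi(T)$. Both $x/y$ and $(1-x)/(1-y)$ lie in $[e^{-2\delta_0},e^{2\delta_0}]$. The function $I=\phi\circ\Phi^{-1}$ is concave and vanishes at 0 and 1, so $I(x)/I(y)$ lies between these two ratios. Since
$$\partial_zT=\frac{I(x)}{I(y)}\,\frac{\phi(T)}{p_\eta(T)},$$
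we obtain $|\log\partial_zT|\le4\delta_0\le A_0$. ∎

## S2 Proofs of the Upper Bounds in Theorems 2 and 3

Use the $2K$ bins with knots $j/(K-|j|)$, $|j|<K$. On a bounded bin, $1+|\theta|$ varies by a factor of at most two, and the length is at most $2(1+|\theta|)^2/K$. The two unbounded bins lie in $\{1+|\theta|\ge K\}$.

The oscillation of $\log(p_\eta/\phi)$ on a bounded bin is thus at most $C(1+|\theta|)^{\kappa+2}/K$. By Lemma S1, the last term of (S1) is at most $C/K^2$ for every bin. Hence
$$\mathrm{KS}(\nu\hat q,\pi p)\le R_\nu(\hat q)+CK^{-2}+\mathrm{TV}(\nu p,\pi p).\tag{S2}$$

*Step 1: From logits to KLD.* Choose a point $\theta_j$ in each bounded bin and put $\ell_j(\eta)=\log(p_\eta/\phi)(\theta_j)$. Suppose a conditioner satisfies, for some $\zeta\ge0$ and $\nu$-almost every $\eta$,
$$|\psi_j(\eta)-\ell_j(\eta)|\le\zeta L_{CP}(1+|\theta_j|)/K.\tag{S3}$$
We claim that $R_\nu(\hat q)\le CK^{-2}$ for $K\ge K_0$, where $C,K_0$ depend only on $\zeta$ and the indices of $\mathcal P$.

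On $B_j$, the difference $|\psi_j(\eta)-\log(p_\eta/\phi)|$ is at most $e_j=C(1+|\theta_j|)^{\kappa+2}/K$. Define $\tilde q_\eta=\phi e^{\psi_j(\eta)-e_j}$ on bounded bins and $\tilde q_\eta=0$ elsewhere. Its normalization $q_\eta=\tilde q_\eta/Z_\eta$ belongs to $\mathcal S_m$. We have $\tilde q_\eta=p_\eta e^{-x}$ for a function $x\in[0,\infty]$ satisfying
$$\min(x,1)\le C(1+|\theta|)^{\kappa+2}/K\quad\text{on all of }\mathbb R.$$
By Lemma S1, $Z_\eta\ge1-C/K\ge1/2$. Since $Z\log Z-Z+1\ge0$,
$$Z_\eta\,\mathrm{KL}(q_\eta\|p_\eta)\le\int\Big(\tilde q_\eta\log\frac{\tilde q_\eta}{p_\eta}-\tilde q_\eta+p_\eta\Big)=\int p_\eta\{1-(1+x)e^{-x}\}.$$
The last integral is at most $\int p_\eta\min(x,1)^2\le CK^{-2}$. This proves the claim.

*Step 2: Measures with at most $N$ atoms.* We interpolate along a line, as in Zhang et al. (2017), while controlling the weights. For $a$ uniform on $[0,1]^d$ and $x\ne0$,
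$$\Pr(|a\cdot x|<\|x\|_\infty/N^2)\le2/N^2.$$
A union bound gives an $a$ with $|a\cdot(\eta-\eta')|\ge\|\eta-\eta'\|_\infty/N^2$ for all pairs of atoms.

Order the atoms $\eta_i$ by $a\cdot\eta_i$. Piecewise linear interpolation gives
$$\psi_j(\eta)=\ell_j(\eta_1)+\sum_{i<N}c_{ij}(a\cdot\eta-a\cdot\eta_i)_+,$$
which satisfies (S3) with $\zeta=0$. Computing $a\cdot\eta\ge0$ once, this network has three affine layers and at most $d+2N+2KN$ parameters.

Take $m\ge2d$ and $K=\lfloor m/(8N)\rfloor$. If $K\ge K_0$, the count is at most $m$. Also $|c_{ij}|\le2dN^2L_{CP}(K)\le Cm^{\kappa+3}$ and $|\ell_j|\le CK^2$, so all weights are at most $m^b$ after enlarging $K_0$. Therefore
$$\mathrm{KS}(\nu\hat q,\pi p)\le C(N/m)^2+\mathrm{TV}(\nu p,\pi p),\tag{S4}$$
with $C$ free of $d$. If $K<K_0$, (S4) holds trivially for large enough $C$.

*Step 3: Arbitrary measures.* For $v\in\{0,\dots,K\}^d$, use the standard hat functions (see Yarotsky, 2018)
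$$H_v(\eta)=\Big(1-\max_i(K\eta_i-v_i)_+-\max_i(v_i-K\eta_i)_+\Big)_+ .$$
For $U$ uniform on $[0,1)$, $H_v(\eta)$ is the probability that $\lfloor K\eta+U\mathbf 1\rfloor=v$. So these functions sum to one, and $H_v$ vanishes unless $\|\eta-v/K\|_1\le d/K$.

Thus $\psi_j=\sum_v\ell_j(v/K)H_v$ satisfies (S3) with $\zeta=d$. Computing maxima in pairs, it needs $\lceil\log_2d\rceil+3$ layers and at most $CK^{d+1}$ parameters, each at most $CK^2$ in absolute value. Taking $K=\lfloor cm^{1/(d+1)}\rfloor$ gives, for $m\ge m_0$,
$$\mathrm{KS}(\nu\hat q,\pi p)\le Cm^{-2/(d+1)}+\mathrm{TV}(\nu p,\pi p).\tag{S5}$$

*Step 4: Quadrature.* The independent and stratified designs are unbiased, so
$$\mathbb E\,\mathrm{TV}(\nu p,\pi p)\le\tfrac12\int\{\operatorname{Var}\nu p(\theta)\}^{1/2}d\theta.$$
By Lemma S1, this is at most $CN^{-1/2}$ for $\pi_N$, with $C$ free of $d$. Together with (S4) and (S5), this proves both upper bounds in Theorem 2.

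For the stratified design, the variance of $p_\eta(\theta)$ within a cube is at most $CJ^{-2}(1+|\theta|)^{-4}$, and $\sum_i\pi(Q_i)^2/n_i\le1/n$. By (S4) with $N=2n$, the expected error is at most
$$C\{(n/m)^2+J^{-1}n^{-1/2}\}.$$
For $d\ge2$ and $J=\lfloor m^{4/(5d+2)}\rfloor$, both terms have order $m^{-\beta_d}$. For $d\le2$ we have $\beta_d=2/(d+1)$, so (S5) with $\nu=\pi$ suffices. ∎

## S3 Proofs of the Lower Bounds

Throughout this section, $\pi$ is uniform on $[0,1]^d$ and $\gamma=10^{-3}$.

### S3.1 Hard Targets

Split the cube into $n=J^d$ congruent cubes $Q_i$. Put
$$g_i(\eta)=\min\{1,\Lambda\operatorname{dist}_\infty(\eta,\mathbb R^d\setminus Q_i)\},\qquad\Lambda=8dJ/\gamma.$$
Then $g_i=1$ on at least a fraction $1-\gamma/4$ of $Q_i$. Every sum $\sum_ix_ig_i$ with $|x_i|\le1$ is $\Lambda$-Lipschitz. We measure the imbalance of $\nu$ by
$$\Delta=\sum_i|\nu(Q_i)-1/n|.$$

For an integer $k\ge J$, split $[0,\Phi^{-1}(3/4)]$ into $k$ intervals $I_l$ of Gaussian measure $1/(4k)$. Let
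$$s_l(\theta)=\sin(8\pi k\Phi(\theta))\,1_{I_l}(\theta).$$
Each $s_l$ has Gaussian mean zero. Every sum $\sum_l\pm s_l$ is bounded by one and is $11k$-Lipschitz.

For signs $\sigma_{il}$, define
$$\xi=\sum_{i,l}\sigma_{il}\,g_i(\eta)s_l(\theta),\qquad p^\sigma_\eta=\frac{\phi e^{\delta\xi}}{Z(\eta)},\qquad\delta=\frac{c_1}{k},\quad c_1=\min\Big\{\delta_0,\frac{\gamma}{16d}\Big\}.$$
Lemma S2 shows that $p^\sigma\in\mathcal P$.

Each $I_l$ carries a full period of the sine. Using $\cosh x\ge1+x^2/2$, we get $Z(\eta)\ge1+\delta^2g_i(\eta)^2/16$ on $Q_i$. Since $\xi=0$ for $\theta\le0$, every sign pattern satisfies
$$\Phi(t)-\pi p^\sigma(-\infty,t]\ge\Phi(-1)(1-\gamma/4)\frac{\delta^2}{17}\ge\frac{\delta^2}{110},\qquad-1\le t\le0.\tag{S6}$$
The true marginal is therefore separated from $\phi$. We show next that the fit stays close to $\phi$.

### S3.2 Collapse of the Variational Fit

Define
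$$D(q)=\int\mathrm{KL}(q_\eta\|\phi)\,d\nu,\qquad G(q)=\delta\int q_\eta(\xi)\,d\nu,\qquad\Gamma=\sup_{q\in\mathcal F}\{2G(q)-D(q)\}.$$
For the target $p^\sigma$, we have $R_\nu(q)-R_\nu(\phi)=D(q)-G(q)$. Thus every $q\in\mathcal F$ with $R_\nu(q)\le R_\nu(\phi)$ satisfies
$$0\le D(q)\le G(q)\le\Gamma.\tag{S7}$$
The following bound uses the offset Rademacher argument of Liang, Rakhlin and Sridharan (2015).

**Lemma S3.** *Let $\mathcal F$ satisfy Assumption 2, fix $\nu$, and let the signs be independent and uniform. For $0<\varepsilon\le1/2$,*
$$\mathbb E_\sigma\Gamma\le\delta^2\Big\{\frac{4V\log(V/\varepsilon)}{nk}+\Delta\Big\}+22k\varepsilon .$$

*Proof.* The cell $Q_i\times I_l$ has mass $\mu_{il}=\nu(Q_i)/(4k)$ under $\nu\otimes\Phi$. Omit cells of mass zero, and put
$$y_{il}(q)=\mu_{il}^{-1}\int g_i(\eta)\,q_\eta(s_l)\,d\nu.$$
This is the average of $g_is_l(q_\eta/\phi-1)$ over the cell, and $G=\delta\sum\mu_{il}\sigma_{il}y_{il}$.

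The function $\Psi(y)=(1+|y|)\log(1+|y|)-|y|$ is convex and increasing in $|y|$. It satisfies $\Psi(x-1)\le x\log x-x+1$ for $x\ge0$. Jensen's inequality gives $D\ge\sum\mu_{il}\Psi(y_{il})$.

Let $\tilde y$ be $y$ clipped to $[-1,1]$. We have $2\delta\le\log2=\Psi'(1)$, and $\Psi(y)\ge y^2/4$ on $[-1,1]$. Hence
$$2G(q)-D(q)\le\sum_{i,l}\mu_{il}\big(2\delta\sigma_{il}\tilde y_{il}-\tilde y_{il}^2/4\big).\tag{S8}$$

Each bracket is at most $4\delta^2$. The cubes with $\nu(Q_i)>2/n$ have total mass at most $2\sum_i(\nu(Q_i)-1/n)_+=\Delta$. Their cells therefore contribute at most $\delta^2\Delta$.

Let $X(q)$ be the sum in (S8) over the other cells, on which $\mu_{il}\le1/(2nk)$. For fixed $q$ and $\lambda=nk/(4\delta^2)$,
$$\mathbb E_\sigma e^{\lambda X(q)}\le\exp\sum\big(2\lambda^2\delta^2\mu_{il}^2-\lambda\mu_{il}/4\big)\tilde y_{il}^2\le1.$$
The expected maximum of $X$ over the $\varepsilon$-net is thus at most $V\log(V/\varepsilon)/\lambda$.

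Finally, each bracket in (S8) is 2-Lipschitz in $y_{il}$. If $q$ and $q'$ are within $\varepsilon$, then
$$\sum_{i,l}\mu_{il}|y_{il}(q)-y_{il}(q')|\le\sup_\eta\sum_l|q_\eta(s_l)-q'_\eta(s_l)|\le11k\varepsilon.$$
Passing to the net therefore costs at most $22k\varepsilon$. ∎

**Proof of Theorem 4.** Take $\nu=\pi$, so that $\Delta=0$. Set $J=k=\lceil(C_1V\log V)^{1/(d-1)}\rceil$ and $\varepsilon=k^{-6}$. For large $V$ we have $k\le V^2$, and Lemma S3 gives
$$\mathbb E_\sigma\Gamma\le\frac{52\,\delta^2}{C_1k^2}+22k^{-5}.$$
Choose $C_1$ large, and then $V$ large, so that this is at most $2(\delta^2/220)^2$. Fix signs for which $\Gamma$ obeys the same bound.

By (S7) and Pinsker's inequality, $\mathrm{TV}(\pi q,\phi)\le\delta^2/220$. By (S6), $\mathrm{KS}(\pi q,\pi p^\sigma)\ge\delta^2/220$, which has the stated order. ∎

### S3.3 Linear Spline Flows

Fix the bins and a design. Let $\mathcal E^*=\sup_{p\in\mathcal P}\mathbb E\,\mathrm{KS}(\nu\hat q,\pi p)$ and $\bar m=m\log m$. Let $\omega$ be the largest length of $B_j\cap[-1,1]$.

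**Lemma S4.** *For $m\ge m_0$, the following hold, with $c$ independent of the bins, the design and $J$.*

*(a) $\mathcal E^*\ge c\,\omega^2$.*

*(b) If $J^{d+1}\le\bar m$ and $\mathbb E\Delta\le\gamma$, then $\mathcal E^*\ge c(n/\bar m)^2$.*

*(c) If $n\le\bar m^{4/5}$ and $\mathbb E\Delta>\gamma$, then $\mathcal E^*\ge cJ^{-1}n^{-1/2}$.*

*(d) If $\nu=\pi_N$, then $\mathcal E^*\ge cN^{-1/2}$.*

*Proof of (a).* Let $s(\theta)$ be $\theta$ clipped to $[-1,1]$, and take $p\propto\phi e^{\delta_0s}$, independent of $\eta$. Let $U_1,U_2$ be the left and right thirds of an interval $B_j\cap[-1,1]$ of length $\omega$.

The two ratios $\nu\hat q(U_i)/\Phi(U_i)$ are equal, while the two ratios $p(U_i)/\Phi(U_i)$ differ by at least $c\omega$. Since $\Phi(U_i)\ge c\omega$, one interval has probability error at least $c\omega^2$. This proves (a).

By (a), we may assume $\omega<1$ from now on. Then $[-1,0]$ contains a knot $t$, and the bin containing zero has length at most $\omega$.

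*Proof of (b).* We use stationarity in place of Pinsker's inequality. Take the target $p^\sigma$ and tilt $\hat q$ by $h=1_{(-\infty,t]}$. Since $\dot R=0$ and $h\xi=0$,
$$\dot D=\dot G=-\delta\int\hat q_\eta(h)\hat q_\eta(\xi)\,d\nu=-\Phi(t)G(\hat q)-\delta\int\{\hat q_\eta(h)-\Phi(t)\}\hat q_\eta(\xi)\,d\nu .$$
The last integrand has absolute value at most $2\,\mathrm{TV}(\hat q_\eta,\phi)^2\le\mathrm{KL}(\hat q_\eta\|\phi)$. By (S7), $|\dot D|\le G/2+D/3\le\Gamma$. Applying Theorem 1 with $\phi$ as the target gives
$$|\nu\hat q(h)-\Phi(t)|\le D(\hat q)+|\dot D|\le2\Gamma.\tag{S9}$$

Take $k=\lceil C_1\bar m/n\rceil$ with $C_1\ge1$, and $\varepsilon=k^{-4}$. For large $m$ we have $J\le\bar m^{1/(d+1)}\le k\le m^2$. Lemma 1 then gives $V\log(V/\varepsilon)\le C_2\bar m$, with $C_2\ge1$ independent of $C_1$.

Set $C_1=4C_2/\gamma$. Since $22k^{-3}\le\gamma\delta^2$ for large $m$, Lemma S3 yields $\mathbb E\Gamma\le3\gamma\delta^2$, averaging over the independent signs and design. By (S6) and (S9),
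$$\mathcal E^*\ge(1/110-6\gamma)\delta^2\ge c(n/\bar m)^2.$$

*Reduction of (c) and (d) to quadrature.* Consider a target $p_\eta\propto\phi e^{\delta f(\eta)s}$ in $\mathcal P$, with $|f|\le1$ and $\delta\le\delta_0$. Suppose that a hidden unit computes $f+1$ using at most $m/2$ admissible parameters and $L-1$ layers.

Choose $\theta_j\in B_j$, and set $\psi_j=\delta s(\theta_j)(f+1)$ and $w_j\propto\Phi(B_j)e^{-\delta s(\theta_j)}$. This defines $q\in\mathcal S_m$ for which $\log(q_\eta/p_\eta)$ has oscillation at most $2\delta\omega\le\omega$. Hoeffding's lemma gives $R_\nu(\hat q)\le R_\nu(q)\le\omega^2/8$.

We can write $p_\eta(0,\infty)=\frac12+\chi(\delta f(\eta))$, where $\chi$ is odd. Its derivative is the covariance of $1_{\theta>0}$ and $s$ under the tilted law, which is positive and continuous. Thus $\chi$ is strictly increasing and $\chi(\delta)\ge c\delta$. By (S1) at zero and part (a),
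$$\mathbb E\Big|\int\chi(\delta f)\,d(\nu-\pi)\Big|\le\mathcal E^*+C\omega^2\le C'\mathcal E^*.\tag{S10}$$

*Proof of (c).* Take $f=\sum_i\sigma_ig_i$ and $\delta=c_1/J$, so that Lemma S2 applies. Each $g_i$ has the form $(1-\max_{r\le2d}(a_r)_+)_+$ with affine functions $a_r$. So $f+1$ needs $\lceil\log_2d\rceil+4$ layers and $Cn\le m/2$ parameters, each at most $CJ$ in absolute value.

Now $\chi(\delta f)=\chi(\delta)\sum_i\sigma_i\tilde g_i$, where $\tilde g_i=\chi(\delta g_i)/\chi(\delta)$. We have $\nu(\tilde g_i)\le\nu(Q_i)$ and $\pi(\tilde g_i)\ge(1-\gamma/4)/n$. Therefore
$$\sum_i|(\nu-\pi)(\tilde g_i)|\ge\sum_i(1/n-\nu(Q_i))_+-\gamma/4=\Delta/2-\gamma/4.$$
Khintchine's inequality and Cauchy–Schwarz give $\mathbb E_\sigma|\sum_i\sigma_ix_i|\ge\|x\|_1/\sqrt{2n}$. Averaging (S10) over the signs yields $C'\mathcal E^*\ge\chi(\delta)\gamma/(4\sqrt{2n})$, as required.

*Proof of (d).* Let $f$ be the first coordinate of $\eta$, and take $\delta=\delta_0$. The integral $Y$ in (S10) is a centred mean of $N$ independent copies of a bounded nonconstant variable. So $\mathbb EY^2\asymp N^{-1}$ and $\mathbb EY^4\le CN^{-2}$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge cN^{-1/2}$. ∎

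**Proof of the lower bound in Theorem 2.** For $\pi_N$ we have $\mathbb E\Delta\le\sqrt{n/N}$, and $\Delta=0$ when $J=1$. Choose
$$J=\max\Big\{1,\Big\lfloor\min\big\{(\gamma^2N)^{1/d},\ \bar m^{1/(d+1)}\big\}\Big\rfloor\Big\}.$$
Lemma S4(b) applies with $n\asymp\min\{N,\bar m^{d/(d+1)}\}$ and gives the second term of $\rho(\bar m,N)$. Lemma S4(d) gives the first. ∎

**Proof of the lower bound in Theorem 3.** Take $J=\lfloor\bar m^{1/2}\rfloor$ if $d=1$, and $J=\lfloor\bar m^{4/(5d+2)}\rfloor$ if $d\ge2$. In both cases, $J^{d+1}\le\bar m$ and $n\le\bar m^{4/5}$. For any design, either (b) or (c) of Lemma S4 applies. Hence
$$\mathcal E^*\ge c\min\{(n/\bar m)^2,\ J^{-1}n^{-1/2}\}\ge c\,\bar m^{-\beta_d}.\qquad∎$$

## S4 Proofs for the Examples

For $p_\eta=N(f(\eta),1)$, let $\mu(\eta)$ be the mean of $q_\eta$. Expanding the normal density shows that $R_\nu(q)\le R_\nu(\phi)<\infty$ implies
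$$D(q)\le\int f\mu\,d\nu.\tag{S11}$$
Both sides are finite, since $(\mu-f)^2\le2\,\mathrm{KL}(q_\eta\|p_\eta)$ and $f\in L^2(\nu)$.

**Proof of Theorem 5.** Choose $a\ge1$ such that $\log\int e^{2\tau(|\theta|-a)_+}\phi(\theta)\,d\theta\le\varepsilon^2$. Let $h_a$ be $\theta$ clipped to $[-a,a]$. The Donsker–Varadhan inequality gives
$$2\tau\,q_\eta\big((|\theta|-a)_+\big)\le\mathrm{KL}(q_\eta\|\phi)+\varepsilon^2.$$
For $|f|\le\tau$, (S11) therefore implies
$$D(\hat q)\le2\int f(\eta)\,\hat q_\eta(h_a)\,d\pi_N+\varepsilon^2.\tag{S12}$$

Put $\varepsilon'=\min\{1/2,\varepsilon^2/(4\tau a)\}$ and $H=V\log(V/\varepsilon')$. Assumption 2 gives a set $\mathcal U$ of at most $e^H$ functions bounded by $a$, such that each function $\eta\mapsto q_\eta(h_a)$, $q\in\mathcal F$, is uniformly within $\varepsilon^2/(4\tau)$ of a member of $\mathcal U$.

Pair the vertices that differ only in the first coordinate. Independently for each pair, assign the values $\tau$ and $-\tau$ to $f$ in random order. The sub-Gaussian maximal inequality gives
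$$\mathbb E_f\max_{u\in\mathcal U}\int fu\,d\pi\le2\tau a\sqrt{H/2^d}.$$
Fix an $f$ satisfying this bound and extend it multilinearly. It is bounded by $\tau$, is $2\tau$-Lipschitz for the $\ell_1$ norm, and gives the stated marginal.

For this $f$, Hoeffding's lemma and the same maximal inequality give
$$\mathbb E\max_{u\in\mathcal U}\int fu\,d(\pi_N-\pi)\le\tau a\sqrt{2H/N}.$$
If $C(\tau,\varepsilon)$ is large, the last two bounds sum to at most $\varepsilon^2/4$. Then (S12) gives $\mathbb ED(\hat q)\le2\varepsilon^2$. Pinsker's and Jensen's inequalities prove (a).

For (b), set all log slopes to zero, so that $T(\eta,z)=T(\eta,0)+z$. Step 2 of Section S2 interpolates $f$ at the draws using at most $d+3N$ parameters. Distinct vertices have projections at least $N^{-2}$ apart, so all weights are at most $\max(d,4\tau N^2)\le m^b$. Clipping does not change the interpolated values.

The minimum loss is therefore zero, and $\pi_N\hat q=\pi_Np$. If $W$ is the fraction of draws with $f=\tau$, then
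$$\mathbb E\,\mathrm{TV}(\pi_Np,\pi p)\le\mathbb E|W-\tfrac12|\le\frac1{2\sqrt N}.\qquad∎$$

**Proof of Proposition 1.** Let $P$ be the orthogonal projection onto the span of the functionals. Then
$$\mathbb E(f\mid P\eta)=\tau(\|P\eta\|_2^2-\operatorname{rank}P)/\sqrt{2d},$$
which has second moment at most $\tau^2r/d$. The mean $\mu$ is a function of $P\eta$ and satisfies $\mu^2\le2\,\mathrm{KL}(q_\eta\|\phi)$. By (S11) and Cauchy–Schwarz, $D(q)\le\tau\sqrt{r/d}\,\sqrt{2D(q)}$. Hence $\mathrm{KL}(\pi q\|\phi)\le D(q)\le2\tau^2r/d$, by convexity. ∎
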